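\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ze}{[0,\epsilon^{-1}]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Rates for Averaging Multi-Frequency Differential Inclusions and Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the error of averaging on $\ze$ for differential inclusions that are bounded by $M$ and $K$-Lipschitz in the state. If the support function of the right-hand side has no nonzero frequency of modulus below $2\pi/T$, the error is at most $\frac14(3e^K-1)MT\e$, and the constant is optimal within a factor of three. For sums of periodic mappings this replaces the sum of the periods in Bright's bound by the largest period. We then treat control systems with $m\ge2$ rationally independent frequencies and a common control, for which the order $O(\e)$ has also been asserted. For each degree of H\"older regularity $0<\alpha\le2$ in the phases we find the exact worst-case order, which is never $O(\e)$. For systems that are trigonometric polynomials in the phases and polynomials in the control, with a compact semialgebraic control set, we find the optimal exponent. All these systems have error $O(\e)$ precisely when $m=2$ and the frequency ratio has irrationality exponent $2$.
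\end{abstract}

\maketitle

\section{Introduction}

The method of averaging replaces a system whose right-hand side is small and oscillates in time by an autonomous system, and asks how far the two can drift apart over a long time interval. For differential inclusions the objects to be compared are sets of trajectories. This paper studies the size of the error when several frequencies are present.

Consider the inclusion
\begin{equation}\label{eq:inc}
\dot x\in\e F(t,x),\qquad x(0)=x_0,
\end{equation}
where $F$ is bounded by $M$ and $K$-Lipschitz in $x$, together with its average
\begin{equation}\label{eq:avg}
\dot y\in\e\bar F(y),\qquad y(0)=x_0,\qquad \bar F(y)=\lim_{T\to\infty}\frac1T\int_0^TF(t,y)\,dt.
\end{equation}
The \emph{approximation error} $E(\e)$ is the Hausdorff distance, in the supremum norm on $\ze$, between the two solution sets. Plotnikov \cite{Pl} proved that $E(\e)=O(\e)$ for periodic $F$. The main result of Bright \cite[Corollary 4.6]{Br14} is that
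\begin{equation}\label{eq:bright}
E(\e)\le\e M\Big(1+\frac32Ke^K\Big)\sum_{j=1}^mT_j
\end{equation}
when $F=F_1+\dots+F_m$ and $F_j$ has period $T_j$ in $t$.

Our first result, Theorem \ref{thm:gap}, needs no such decomposition. It assumes that the support function of $F$, as a function of time, has no frequency $\xi$ with $0<|\xi|<2\pi/T$, and it gives
\begin{equation}\label{eq:main}
E(\e)\le\frac{3e^K-1}{4}\,MT\e.
\end{equation}
In the setting of \eqref{eq:bright} one may take $T=\max_jT_j$. The bound is then independent of the number of frequencies, and is always at most half of \eqref{eq:bright}. The constant in \eqref{eq:main} cannot be taken below $(e^K+1)/4$, so it is exact for $K=0$ and optimal within a factor of three for every $K$.

We next consider control systems
\begin{equation}\label{eq:cs}
\dot x=\e g(\omega t,x,u),\qquad x(0)=x_0,\qquad u\in U,
\end{equation}
where $U$ is compact, and $g(\theta,x,u)$ is continuous, bounded, Lipschitz in $x$ and $2\pi$-periodic in each of the phases $\theta_1,\dots,\theta_m$. We assume that $m\ge2$ and that $\omega_1,\dots,\omega_m$ are rationally independent. The system is called \emph{separated} if
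\[
g(\theta,x,u)=g_1(\theta_1,x,u)+\dots+g_m(\theta_m,x,u).
\]
For separated systems the order $O(\e)$ is asserted in \cite[Theorem 5.2]{Br14}. That assertion is false, and Theorem \ref{thm:holder} gives the correct order. For systems with H\"older regularity $0<\alpha\le2$ in $\theta$, the worst-case error is, up to constant factors,
\begin{equation}\label{eq:rho}
\rho_\alpha(\e)=\max_{k\in\Z^m\setminus\{0\}}\min\Big\{|k|^{-\alpha},\frac{\e}{|k\cdot\omega|}\Big\}.
\end{equation}
For every $\omega$, a single separated system attains this order for all $\e$. When $\alpha=2$ that system is affine in $u$ and is a trigonometric polynomial of degree one in $\theta$, so further smoothness does not help. For instance, the worst-case order for smooth systems with $\omega=(1,\sqrt2)$ is $\e^{2/3}$.

The order $O(\e)$ can be recovered from algebraic structure. Suppose that $g$ is a trigonometric polynomial in $\theta$ and a polynomial in $u$, and that $U$ is semialgebraic, for example a ball or a polytope. Let
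\begin{equation}\label{eq:tau}
\tau(\omega)=\inf\Big\{\tau:\ \inf_{k\ne0}|k|^\tau|k\cdot\omega|>0\Big\}\in[m-1,\infty].
\end{equation}
Theorem \ref{thm:poly} shows that the supremum of the exponents $s\in[0,1]$ for which all these systems satisfy $E(\e)=O(\e^s)$ is $2/(1+\tau(\omega))$. For almost every $\omega$ this equals $2/m$. Moreover, all these systems satisfy $E(\e)=O(\e)$ if and only if $\tau(\omega)=1$, that is, if and only if $m=2$ and $\omega_1/\omega_2$ has irrationality exponent $2$. This covers almost every ratio and, by Roth's theorem \cite{Ro}, every algebraic irrational ratio.

For ordinary differential equations it is classical that a bounded Lipschitz primitive of the oscillating part yields an $O(\e)$ error, by a near-identity change of variables; see Sanders, Verhulst and Murdock \cite{SVM}. Our key lemma is a set-valued counterpart, in which convex separation takes the place of the change of variables. Estimating the error through local averages goes back to the general averaging theory in \cite{SVM} and to Artstein \cite{Ar}. Bright developed this approach for almost periodic equations in \cite{Br09} and for general convolution kernels, which we also use, in \cite{Br11}. Periodic control systems are treated by Bombrun and Pomet \cite{BP}, and the averaging of inclusions is surveyed by Gama and Smirnov \cite{GS}. We know of no improvement of \eqref{eq:bright} in the literature.

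Our results on control systems are related to equidistribution on the torus. Sharp rates for the time average of one H\"older function were obtained by Tu, Zhang and Zhu \cite{TZZ}. The rate \eqref{eq:rho} is different, because both the state and the direction in which it is tested move with time. The case $\tau(\omega)=1$ of Lemma \ref{lem:disc} is close to the bounded remainder theorems of Grepstad and Larcher \cite{GL}, for polygons and positively curved convex sets, and of Borda \cite{Bor}, for polytopes. Here we need a bound that is uniform over all sets with algebraic boundary of a given degree.

The paper is organized as follows. Section \ref{sec:not} fixes the notation and recalls two classical inequalities. Section \ref{sec:key} contains the key lemma, and Section \ref{sec:inc} applies it to inclusions. H\"older and polynomial control systems are treated in Sections \ref{sec:cs} and \ref{sec:poly}.

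\section{Notations and Assumptions}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, except that $|k|=\max_j|k_j|$ for $k\in\Z^m$. The supremum norm is $\|\cdot\|$ and the Hausdorff distance is $d_H$. The torus $\T^m=(\R/2\pi\Z)^m$ carries the Haar probability measure $d\theta$, and $|X|$ is the measure of $X\subset\T^m$. A trigonometric polynomial has degree at most $N$ if its frequencies satisfy $|k|\le N$. The \emph{spectrum} of a bounded measurable function on $\R$ is the support of its distributional Fourier transform, normalized so that $e^{i\xi t}$ has spectrum $\{\xi\}$. The letters $C$ and $c$ denote positive constants, independent of $\e$, which may change from line to line. The quotient $(e^K-1)/K$ is read as $1$ when $K=0$.

Integrals of set-valued mappings are Aumann integrals. Our standing assumption is that of \cite{Br14}, with the same reduction to the domain $\R^d$.

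\begin{assumption}\label{ass:F}
The mapping $F:\R\times\R^d\rightrightarrows\R^d$ has the following properties.
\begin{enumerate}
\item Its values are nonempty compact convex subsets of $\{v:|v|\le M\}$.
\item It is measurable in $t$, and $d_H(F(t,x),F(t,x'))\le K|x-x'|$.
\item The limit $\bar F(x)$ in \eqref{eq:avg} exists for every $x$.
\end{enumerate}
\end{assumption}

We denote the support functions of $F$ and $\bar F$, and their difference, by
\[
h(t,x,p)=\max_{v\in F(t,x)}p\cdot v,\qquad \bar h(x,p)=\max_{v\in\bar F(x)}p\cdot v,\qquad \tilde h=h-\bar h.
\]
The function $\bar h$ is the time average of $h$. We have
\begin{equation}\label{eq:hlip}
|h(t,x,p)-h(t,x',p')|\le M|p-p'|+K|p||x-x'|,
\end{equation}
and the same holds for $\bar h$. In particular $\bar F$ satisfies Assumption \ref{ass:F} with the same constants. The set of solutions of \eqref{eq:inc} on $\ze$ is denoted by $S_\e(F)$, so that
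\[
E(\e)=d_H\big(S_\e(F),S_\e(\bar F)\big)\le2M.
\]

The first result we quote is Filippov's theorem; see \cite[Section 10.4]{AF}.

\begin{thm}\label{thm:fil}
Let $F$ satisfy Assumption \ref{ass:F}, and let $z$ be absolutely continuous on $\ze$ with $z(0)=x_0$. Then some $x\in S_\e(F)$ satisfies
\[
|x(t)-z(t)|\le\int_0^te^{\e K(t-s)}\dist\big(\dot z(s),\e F(s,z(s))\big)\,ds,\qquad t\in\ze.
\]
\end{thm}

The second is Bohr's inequality \cite{Bo}, in the form for bounded functions due to H\"ormander \cite{Ho}.

\begin{thm}\label{thm:bohr}
Let $f$ be a real bounded measurable function whose spectrum does not meet $(-\lambda,\lambda)$, and let $\I f$ be the bounded primitive of $f$ with the same property. Then $\|\I f\|\le\frac{\pi}{2\lambda}\|f\|$.
\end{thm}

The primitive $\I f$ is unique. It is the convolution of $f$ with an integrable function whose Fourier transform is smooth and equals $1/(i\xi)$ for $|\xi|\ge\lambda/2$.

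\section{Key Lemma}\label{sec:key}

This section reduces the comparison of the solution sets to an estimate on the scalar function $\tilde h$. What is needed is an approximate primitive in time that is Lipschitz in both $x$ and $p$.

\begin{defn}
A real function $W(t,x,p)$ on $[0,\infty)\times\R^d\times\R^d$ is an \emph{$(A,L,\eta)$-corrector} for $F$ if it is locally absolutely continuous in $t$, vanishes for $p=0$, and satisfies
\begin{align}
|W(t,x,p)-W(t,x',p')|&\le A|p-p'|+L|p||x-x'|,\label{eq:W1}\\
|\tilde h(t,x,p)-\partial_tW(t,x,p)|&\le\eta|p|.\label{eq:W2}
\end{align}
The second inequality is required for almost every $t$, for each fixed $(x,p)$.
\end{defn}

\begin{lem}\label{lem:key}
If $F$ satisfies Assumption \ref{ass:F} and has an $(A,L,\eta)$-corrector, then
\[
E(\e)\le2\e Ae^K+(\e LM+\eta)\frac{e^K-1}{K}.
\]
\end{lem}

\begin{proof}
Let $(F',F'')$ be either $(F,\bar F)$ or $(\bar F,F)$, and let $y\in S_\e(F')$. We must find an element of $S_\e(F'')$ close to $y$. Put $\eta'=\e LM+\eta$ and $b(t)=2\e A+\e\eta't$.

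We first show that, for $0\le s<t\le\e^{-1}$ and $p\in\R^d$,
\begin{equation}\label{eq:chain}
\Big|\int_s^t\tilde h(r,y(r),p)\,dr-W(t,y(t),p)+W(s,y(s),p)\Big|\le\eta'|p|(t-s).
\end{equation}
Divide $[s,t]$ into equal intervals $[r_0,r_0+\delta]$, and recall that $y$ is $\e M$-Lipschitz. On one such interval, freezing $y$ at $r_0$ changes the integral by at most $2K|p|\e M\delta^2$. By \eqref{eq:W2}, the frozen integral is within $\eta|p|\delta$ of $W(r_0+\delta,y(r_0),p)-W(r_0,y(r_0),p)$. By \eqref{eq:W1}, replacing $y(r_0)$ by $y(r_0+\delta)$ in the first of these terms costs at most $\e LM|p|\delta$. Summing and letting $\delta\to0$ gives \eqref{eq:chain}.

Let $\mathcal Z$ be the set of absolutely continuous functions $z$ with $z(0)=x_0$ and $\dot z(t)\in\e F''(t,y(t))$ almost everywhere. It is nonempty, convex, and compact in the supremum norm. We claim that some $z\in\mathcal Z$ satisfies
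\begin{equation}\label{eq:tube}
|z(t)-y(t)|\le b(t)\qquad\text{for all }t\in\ze.
\end{equation}
Suppose not. By compactness, there are times $0=t_0<t_1<\dots<t_n$ at which no $z\in\mathcal Z$ satisfies all these inequalities. The compact convex set $\{(y(t_i)-z(t_i))_{i=1}^n:z\in\mathcal Z\}$ is then disjoint from the product of the closed balls of radii $b(t_i)$. Strict separation gives $q_1,\dots,q_n\in\R^d$ with
\begin{equation}\label{eq:sep}
\sum_{i=1}^nq_i\cdot\big(y(t_i)-z(t_i)\big)>\sum_{i=1}^nb(t_i)|q_i|\qquad\text{for all }z\in\mathcal Z.
\end{equation}
Set $p_i=q_i+\dots+q_n$ and $p_{n+1}=0$. By measurable selection, choose $z\in\mathcal Z$ so that $\dot z(t)$ maximizes $p_i\cdot v$ over $v\in\e F''(t,y(t))$ for almost every $t\in(t_{i-1},t_i)$. The left side of \eqref{eq:sep} is
\[
\sum_{i=1}^n\int_{t_{i-1}}^{t_i}p_i\cdot(\dot y-\dot z)\,dt\le\e\Big|\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\tilde h(t,y(t),p_i)\,dt\Big|.
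\]
Apply \eqref{eq:chain} to each integral. The terms containing $W$ add up to
\[
-W(0,x_0,p_1)+\sum_{i=1}^n\big[W(t_i,y(t_i),p_i)-W(t_i,y(t_i),p_{i+1})\big],
\]
whose modulus is at most $A|p_1|+A\sum_i|q_i|\le2A\sum_i|q_i|$. The remainders add up to at most
\[
\eta'\sum_i|p_i|(t_i-t_{i-1})\le\eta'\sum_it_i|q_i|.
\]
Thus the left side of \eqref{eq:sep} is at most $\sum_ib(t_i)|q_i|$. This contradiction proves the claim.

For $z$ as in \eqref{eq:tube} we have $\dist(\dot z(t),\e F''(t,z(t)))\le\e Kb(t)$. Theorem \ref{thm:fil} and an integration by parts give $x\in S_\e(F'')$ with
\[
|x(t)-y(t)|\le b(t)+\e K\int_0^te^{\e K(t-s)}b(s)\,ds=2\e Ae^{\e Kt}+\e\eta'\int_0^te^{\e Ks}\,ds.
\]
Since $t\le\e^{-1}$, the lemma follows.
\end{proof}

For mappings that do not depend on the state there is also an estimate in the opposite direction.

\begin{lem}\label{lem:lower}
Let $F=F(t)$ satisfy Assumption \ref{ass:F}. For every $p:\ze\to\R^d$ of bounded variation,
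\[
\e\Big|\int_0^{1/\e}\tilde h(t,p(t))\,dt\Big|\le\big(|p(\e^{-1})|+\Var p\big)E(\e).
\]
\end{lem}

\begin{proof}
Integration by parts shows that, on arcs starting at $x_0$, the functional $x\mapsto\int_0^{1/\e}p\cdot\dot x\,dt$ is Lipschitz in the supremum norm with constant $|p(\e^{-1})|+\Var p$. Its maxima over $S_\e(F)$ and $S_\e(\bar F)$ are $\e\int h(t,p(t))\,dt$ and $\e\int\bar h(p(t))\,dt$.
\end{proof}

\section{Averaging Differential Inclusions}\label{sec:inc}

We now construct a corrector for inclusions without slow oscillations, and then examine the sharpness of the resulting bound.

\begin{thm}\label{thm:gap}
Let $F$ satisfy Assumption \ref{ass:F} and let $T>0$. Suppose that, for every $(x,p)$, the spectrum of $h(\cdot,x,p)$ contains no $\xi$ with $0<|\xi|<2\pi/T$. Then
\[
E(\e)\le\frac{3e^K-1}{4}\,MT\e\qquad\text{for all }\e>0.
\]
\end{thm}

\begin{proof}
Put $\lambda=2\pi/T$, and let $f$ be a real bounded function with no spectrum in $0<|\xi|<\lambda$. A smooth frequency cutoff near $0$ splits off a bounded function with spectrum in $\{0\}$, which is a constant. Hence $f=\bar f+f_0$, where $f_0$ has no spectrum in $(-\lambda,\lambda)$. Since $f_0$ has a bounded primitive, the constant $\bar f$ is the time average of $f$.

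Fix $t$. The function
\[
s\mapsto\tfrac12\big(f(t+s)-f(t-s)\big)=\tfrac12\big(f_0(t+s)-f_0(t-s)\big)
\]
is bounded by $\|f\|$, and its image under $\I$ is $\frac12\big((\I f_0)(t+s)+(\I f_0)(t-s)\big)$. Applying Theorem \ref{thm:bohr} and setting $s=0$, we obtain
\begin{equation}\label{eq:bohr2}
\|\I(f-\bar f)\|\le\frac T4\|f\|.
\end{equation}

Define $W(\cdot,x,p)=\I\tilde h(\cdot,x,p)$. By \eqref{eq:hlip}, and \eqref{eq:bohr2} applied to $f=h(\cdot,x,p)-h(\cdot,x',p')$, this is an $(MT/4,KT/4,0)$-corrector. Lemma \ref{lem:key} now gives $E(\e)\le\frac14\e MT(2e^K+e^K-1)$.
\end{proof}

\begin{cor}\label{cor:sum}
Let $F=F_1+\dots+F_m$ satisfy Assumption \ref{ass:F}, where $F_j$ has period $T_j$ in $t$. Then \eqref{eq:main} holds with $T=\max_jT_j$. It also holds if $F$ satisfies Assumption \ref{ass:F} and is an infinite sum of measurable periodic mappings with periods at most $T$, converging uniformly in $t$ for each $x$.
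\end{cor}

\begin{proof}
Support functions add under Minkowski sums. Hence $h(\cdot,x,p)$ is annihilated by the product of the difference operators $f\mapsto f(\cdot+T_j)-f$. Its spectrum therefore lies in the zero set of $\prod_j(e^{iT_j\xi}-1)$, which contains no $\xi$ with $0<|\xi|<2\pi/T$. This property of the spectrum is preserved by uniform limits.
\end{proof}

The inequality $e^K\le1+Ke^K$ gives $\frac14(3e^K-1)\le\frac12(1+\frac32Ke^K)$, which is the comparison with \eqref{eq:bright} made in the introduction. The next example shows that the constant in Theorem \ref{thm:gap} cannot be taken below $(e^K+1)/4$, even for a scalar periodic equation.

\begin{example}
Let $w$ be the $T$-periodic function with $w(t)=|t|-T/4$ for $|t|\le T/2$. For $0<\delta<M$ consider
\[
\dot x=\e\big[(M-\delta)\dot w(t)+\max\{-\delta,\min\{Kx,\delta\}\}\big],\qquad x(0)=0.
\]
The averaged solution is $0$. Since $w$ has a bounded primitive, the equation without the truncation has the solution
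\[
x(t)=\e(M-\delta)\int_0^te^{\e K(t-s)}\dot w(s)\,ds=\e(M-\delta)\Big(w(t)+\frac T4e^{\e Kt}+O(\e)\Big)
\]
on $\ze$. For small $\e$ the truncation is inactive along this solution. Thus $E(\e)/\e\to\frac14(e^K+1)(M-\delta)T$, and $\delta$ is arbitrary.
\end{example}

No weaker condition on the location of the frequencies alone implies the order $O(\e)$.

\begin{example}
From any set of positive frequencies accumulating at $0$, choose $\lambda_n$ with $\sum_n\lambda_n^{1/2}<\infty$, and let $F(t)=\{\sum_n\lambda_n^{1/2}\sin\lambda_nt\}$. The primitive $\sum_n\lambda_n^{-1/2}(1-\cos\lambda_nt)$ is at least $2\lambda_n^{-1/2}$ at $t=\pi/\lambda_n$. Hence $E(\e)/\e\to\infty$.
\end{example}

For almost periodic mappings that do not depend on the state, the existence of an exact corrector is also necessary.

\begin{thm}
Let $F=F(t)$ satisfy Assumption \ref{ass:F} and be Bohr almost periodic in the Hausdorff distance. Then $E(\e)=O(\e)$ if and only if $W(t,p)=\int_0^t\tilde h(s,p)\,ds$ is Lipschitz in $p$, uniformly in $t\ge0$.
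\end{thm}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:key}. Conversely, suppose that $E(\e)\le C\e$ for small $\e$, and fix $t>0$, $p$, $q$, $n$ and $\delta>0$. Choose positive $\delta$-almost periods $s_1,\dots,s_n$ of $F$ for which the intervals $[s_i,s_i+t]$ are disjoint. Take $\e$ so small that they lie in $(0,\e^{-1})$. Apply Lemma \ref{lem:lower} to the function equal to $p$ on these intervals and to $q$ elsewhere, and also to the constant $q$. Subtracting gives
\[
n|W(t,p)-W(t,q)|\le C\big(2|q|+2n|p-q|\big)+n\delta t(|p|+|q|).
\]
Divide by $n$, and let $n\to\infty$ and $\delta\to0$.
\end{proof}

\section{Application to Multi-Frequency Control Systems}\label{sec:cs}

We turn to the system \eqref{eq:cs}. The following conditions hold for the rest of the paper.

\begin{assumption}\label{ass:g}
We have $m\ge2$ and $k\cdot\omega\ne0$ for all $k\in\Z^m\setminus\{0\}$. The set $U$ is a nonempty compact subset of a Euclidean space. The function $g:\T^m\times\R^d\times U\to\R^d$ is continuous, bounded by $M$, and $K$-Lipschitz in $x$.
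\end{assumption}

Let $F(t,x)$ be the convex hull of $g(\omega t,x,U)$, and put $H(\theta,x,p)=\max_{u\in U}p\cdot g(\theta,x,u)$. By Weyl's equidistribution theorem $F$ satisfies Assumption \ref{ass:F}, with
\[
h(t,x,p)=H(\omega t,x,p),\qquad\bar h(x,p)=\int_{\T^m}H(\theta,x,p)\,d\theta.
\]
By measurable selection and the relaxation theorem \cite[Section 10.4]{AF}, the trajectories of \eqref{eq:cs} are dense in $S_\e(F)$. So $E(\e)$ is also the approximation error of the control system.

For $0<\alpha\le1$ we call the system \emph{$\alpha$-regular} if $g$ is $\alpha$-H\"older in $\theta$. For $1<\alpha\le2$ we require instead that $\partial_\theta g$ exist, be bounded, and be $(\alpha-1)$-H\"older in $\theta$. These bounds are uniform in $(x,u)$. The main result of this section identifies the worst-case error with the function $\rho_\alpha$ of \eqref{eq:rho}.

\begin{thm}\label{thm:holder}
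Let $0<\alpha\le2$, and let $\omega$ be as in Assumption \ref{ass:g}.
\begin{enumerate}
\item[(i)] Every $\alpha$-regular system satisfying Assumption \ref{ass:g} has $E(\e)\le C\rho_\alpha(\e)$ for all $\e>0$. Here $C$ depends only on $m,\alpha,M,K$ and the regularity bounds.
\item[(ii)] There is a separated $\alpha$-regular system in $\R^3$, independent of the state, with $E(\e)\ge c\rho_\alpha(\e)$ for all $\e>0$. Its bounds and the constant $c$ depend only on $m$ and $\alpha$. For $\alpha=2$ one may take $U$ convex, and $g$ affine in $u$ and a trigonometric polynomial of degree one in $\theta$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:false}
If $|k\cdot\omega|\ge\gamma|k|^{-\tau}$ for some $\gamma>0$ and all $k\ne0$, every $\alpha$-regular system has $E(\e)=O(\e^{\alpha/(\alpha+\tau)})$. For every $\omega$ as in Assumption \ref{ass:g}, the system of Theorem \ref{thm:holder}(ii) has $E(\e)\ge c\,\e^{\alpha/(\alpha+m-1)}$ for all $\e\le1$.
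\end{cor}

\begin{proof}
For the first statement, $\min\{|k|^{-\alpha},\e|k|^\tau/\gamma\}\le(\e/\gamma)^{\alpha/(\alpha+\tau)}$. For the second, Dirichlet's theorem gives $k$ with $0<|k|\le N$ and $|k\cdot\omega|\le CN^{1-m}$. Take $N=\lceil\e^{-1/(\alpha+m-1)}\rceil$.
\end{proof}

Thus \cite[Theorem 5.2]{Br14} fails for every vector of two or more rationally independent frequencies. Its proof rests on \cite[Theorem 4.8]{Br14}, where the Hausdorff distance between two sets is estimated by the distances between their coordinate projections. That estimate is valid for Cartesian products, but a common control need not produce a product. The bound \eqref{eq:bright} is not affected. In our terms, maximizing over the common control can create the frequencies $k\cdot\omega$ in $h$, and these accumulate at $0$.

To prove the theorem we average with a kernel that removes finitely many of these frequencies. Fix an even probability density $\kappa$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$, and put $\kappa_T(s)=T^{-1}\kappa(s/T)$. For bounded $f$ let
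\[
\I_Tf(t)=\int_\R\kappa_T(s)\int_{t-s}^tf(r)\,dr\,ds.
\]
Then
\begin{equation}\label{eq:IT}
(\I_Tf)'=f-\kappa_T*f\quad\text{a.e.},\qquad\|\I_Tf\|\le CT\|f\|.
\end{equation}
Call a probability measure on $\T^m$ \emph{$N$-exact} if it agrees with $d\theta$ on trigonometric polynomials of degree at most $N$. The image of $\kappa_T(s)\,ds$ under $s\mapsto\omega(t-s)$ is $N$-exact, for every $t$, whenever
\begin{equation}\label{eq:Psi}
T\ge\Psi(N):=\max_{0<|k|\le N}|k\cdot\omega|^{-1}.
\end{equation}

We compare $N$-exact measures through the Fej\'er--Korovkin kernel
\[
J(\psi)=c_N\prod_{j=1}^m\Big|\sum_{l=1}^N\sin\frac{\pi l}{N+1}\,e^{il\psi_j}\Big|^2,\qquad\int J\,d\psi=1.
\]
It is even and nonnegative, has degree $N-1$, and satisfies $\int J\cos\psi_j\,d\psi=\cos\frac\pi{N+1}$. Let $\sigma(\psi)=\sum_j(1-\cos\psi_j)$, which is comparable to $\dist(\psi,0)^2$. For every $N$-exact $\mu$ and every $\theta$, the measure $d\mu_\theta(\phi)=J(\phi-\theta)\,d\mu(\phi)$ therefore satisfies
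\begin{equation}\label{eq:mom}
\int d\mu_\theta=1,\qquad\int\sin(\phi_j-\theta_j)\,d\mu_\theta(\phi)=0,\qquad\int\sigma(\phi-\theta)\,d\mu_\theta(\phi)\le CN^{-2}.
\end{equation}
The next lemma holds up to $\alpha=2$, although $H$ need not be differentiable in $\theta$.

\begin{lem}\label{lem:quad}
If the system is $\alpha$-regular and $\mu$ is $N$-exact, $N\ge1$, then
\[
\Big|\int H(\theta,x,p)\,d\mu(\theta)-\bar h(x,p)\Big|\le CN^{-\alpha}|p|.
\]
\end{lem}

\begin{proof}
We fix $x,p$ and omit them from $H$. Given $\theta$, let $u$ attain the maximum in $H(\theta)$. Since $H(\phi)\ge p\cdot g(\phi,x,u)$, regularity gives
\[
H(\phi)\ge H(\theta)+\sum_j\xi_j\sin(\phi_j-\theta_j)-C|p|\sigma(\phi-\theta)^{\alpha/2}\qquad\text{for all }\phi.
\]
Here $\xi_j=0$ if $\alpha\le1$. If $\alpha>1$, we take $\xi_j=p\cdot\partial_{\theta_j}g(\theta,x,u)$ and use $|v-\sin v|\le C|v|^\alpha$ on $[-\pi,\pi]$. Integrate against $\mu_\theta$. By \eqref{eq:mom} and Jensen's inequality,
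\[
\int H(\phi)J(\phi-\theta)\,d\mu(\phi)\ge H(\theta)-CN^{-\alpha}|p|.
\]
Now integrate in $\theta$ against a second $N$-exact measure $\mu'$. This gives $\int H\,d\mu\ge\int H\,d\mu'-CN^{-\alpha}|p|$. The two measures may be interchanged, and $d\theta$ is itself $N$-exact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
(i) Let $N\ge1$, $T=\Psi(N)$ and $W(\cdot,x,p)=\I_T\tilde h(\cdot,x,p)$. By \eqref{eq:hlip}, \eqref{eq:IT} and Lemma \ref{lem:quad}, this is a $(CT,CT,CN^{-\alpha})$-corrector. Hence
\[
E(\e)\le C\big(\e\Psi(N)+N^{-\alpha}\big).
\]
Write $\rho=\rho_\alpha(\e)\in(0,1]$. If $\rho=1$, use $E(\e)\le2M$. Otherwise let $N$ be the largest integer with $N^{-\alpha}>\rho$. For $0<|k|\le N$ the definition of $\rho$ forces $\e/|k\cdot\omega|\le\rho$, so $\e\Psi(N)\le\rho$. Also $N^{-\alpha}\le4(N+1)^{-\alpha}\le4\rho$.

(ii) For $n\ge1$ let $k_n$ minimize $|k\cdot\omega|$ over $2^{n-1}\le|k|<2^n$, and put $a_n=2^{-n\alpha/2}$. Let $U\subset\T^m\times\R^2\subset\R^{2m+2}$ be the closure of
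\[
\big\{(\phi,a_n,\cos(k_n\cdot\phi)):\phi\in\T^m,\ n\ge1\big\}.
\]
For $u=(\phi,a,b)\in U$ define
\[
g(\theta,u)=\Big(a^2+\sum_{j=1}^m\big(1-\cos(\theta_j-\phi_j)\big)^{\alpha/2},\ a,\ b\Big),
\]
and take $x_0=0$. This system is separated, and it is $\alpha$-regular because $(1-\cos v)^{\alpha/2}=2^{\alpha/2}|\sin(v/2)|^\alpha$. For $\alpha=2$ it is affine in the vector $((\cos\phi_j)_j,(\sin\phi_j)_j,a^2,a,b)$. We may use this vector as the control and pass to the convex hull of its range without changing $F$.

Fix $n$, and put $\nu=k_n\cdot\omega$ and
\[
\Lambda(\theta,u)=(a-a_n)^2+\sum_{j=1}^m\big(1-\cos(\theta_j-\phi_j)\big)^{\alpha/2}.
\]
For all $\theta$ and all $u\in U$ we have
\begin{equation}\label{eq:cost}
\big(b-\cos(k_n\cdot\theta)\big)^2\le C2^{n\alpha}\Lambda(\theta,u).
\end{equation}
Indeed, if $a\ne a_n$, then $|a-a_n|\ge(1-2^{-\alpha/2})a_n$, while the left side is at most $4$. If $a=a_n$, then $b=\cos(k_n\cdot\phi)$, and the left side is at most $4|\cos(k_n\cdot\phi)-\cos(k_n\cdot\theta)|^\alpha\le C2^{n\alpha}\dist(\phi,\theta)^\alpha$.

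Choosing $\phi=\omega t$ and $a=a_n$ shows that $(a_n^2,a_n,\cos\nu t)\in F(t)$. Since $\nu\ne0$, the arc $y(t)=\e t(a_n^2,a_n,0)$ solves the averaged inclusion. Let $x=(x_1,x_2,x_3)$ be any trajectory of the control system, with control $u(t)=(\phi(t),a(t),b(t))$, and put $\delta=\|x-y\|$. Then
\begin{equation}\label{eq:budget}
\e\int_0^{1/\e}\Lambda(\omega t,u(t))\,dt=x_1(\e^{-1})-2a_nx_2(\e^{-1})+a_n^2\le3\delta,
\end{equation}
because the middle expression vanishes with $y$ in place of $x$. From $\sin v/v\ge-1/\pi$ we get $\e\int_0^{1/\e}\cos^2\nu t\,dt\ge1/3$. Using $2b\cos\nu t\ge\cos^2\nu t-(b-\cos\nu t)^2$ together with \eqref{eq:cost} and \eqref{eq:budget}, we find
\[
\frac16-C2^{n\alpha}\delta\le\e\int_0^{1/\e}b(t)\cos\nu t\,dt=\int_0^{1/\e}\dot x_3\cos\nu t\,dt\le\delta\Big(1+\frac{|\nu|}\e\Big).
\]
The last step is an integration by parts, with $\|x_3\|\le\delta$. Since $x$ was arbitrary,
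\[
E(\e)\ge c\min\{2^{-n\alpha},\e/|k_n\cdot\omega|\}\qquad\text{for every }n.
\]
By the choice of $k_n$, the supremum of these minima is at least $\rho_\alpha(\e)/4$.
\end{proof}

\section{Application to Polynomial Control Systems}\label{sec:poly}

The control set constructed above encodes infinitely many near-resonances. We now show that the error is smaller when the data have finite algebraic complexity.

\begin{defn}
The system \eqref{eq:cs} is \emph{polynomial} if $U$ is compact and semialgebraic, and $g$ is a finite sum
\[
g(\theta,x,u)=\sum_lP_l(\theta,u)f_l(x),
\]
where the $P_l$ are real polynomials in $\cos\theta_j$, $\sin\theta_j$ and $u$, and the $f_l$ are bounded Lipschitz vector fields.
\end{defn}

Polynomial systems are $2$-regular, and need not be separated. Recall the exponent $\tau(\omega)$ from \eqref{eq:tau}.

\begin{thm}\label{thm:poly}
Let $\omega$ be as in Assumption \ref{ass:g}.
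\begin{enumerate}
\item[(i)] If $\tau(\omega)=1$, which forces $m=2$, then every polynomial system has $E(\e)=O(\e)$.
\item[(ii)] If $|k\cdot\omega|\ge\gamma|k|^{-\tau}$ for all $k\neq0$, with $\gamma>0$ and $\tau>1$, then every polynomial system has $E(\e)=O(\e^{2/(1+\tau)})$.
\item[(iii)] If $2/(1+\tau(\omega))<s\le1$, there is a separated polynomial system in $\R^{m+2}$, independent of the state and with three control values, whose error is not $O(\e^s)$.
\end{enumerate}
In particular, all polynomial systems with frequency vector $\omega$ have error $O(\e)$ if and only if $\tau(\omega)=1$.
\end{thm}

The upper bounds rest on a uniform equidistribution estimate. Let $\mathcal X_n$ be the family of Borel sets $X\subset\T^m$ whose boundary lies in the zero set of a nonzero real trigonometric polynomial of degree at most $n$.

\begin{lem}\label{lem:disc}
Assume the hypothesis of Theorem \ref{thm:poly}(i) and put $\tau=1$, or assume that of Theorem \ref{thm:poly}(ii). For every $n$ there is $C$ such that
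\[
\Big|\int_{t_1}^{t_2}\big(\mathbf 1_X(\omega t)-|X|\big)\,dt\Big|\le C(t_2-t_1)^{1-1/\tau}\qquad\text{for all }X\in\mathcal X_n,\ t_1<t_2.
\]
\end{lem}

\begin{proof}
We may assume $t_2-t_1\ge1$. Let $P$ be a trigonometric polynomial associated with $X$, normalized so that its largest coefficient has modulus $1$, and let $Z$ be its zero set. All constants below are independent of $X$ and $P$.

\emph{The case $\tau>1$.} We use Wongkew's theorem \cite{Wo}: in a fixed ball of $\R^m$, the points within distance $r\le1$ of the zero set of a nonzero polynomial have volume at most $Cr$, where $C$ depends only on the degree, $m$ and the ball. Cover $\T^m$ by finitely many charts with coordinates $\tan((\theta_j-\theta_j^0)/2)$. In these charts $Z$ is algebraic of bounded degree, so
\[
|\{\theta:\dist(\theta,Z)\le r\}|\le Cr\qquad\text{for all }r>0.
\]
Let $\mu$ be $N$-exact. We have $\mathbf 1_X(\phi)=\mathbf 1_X(\theta)$ whenever $\dist(\phi,\theta)<\dist(\theta,Z)$. Chebyshev's inequality and \eqref{eq:mom} therefore give an estimate of Erd\H{o}s--Tur\'an type (compare \cite{CGT}):
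\[
\big|\mu(X)-|X|\big|\le\iint|\mathbf 1_X(\phi)-\mathbf 1_X(\theta)|\,d\mu_\theta(\phi)\,d\theta\le\int\min\Big\{1,\frac{C}{N^2\dist(\theta,Z)^2}\Big\}d\theta\le\frac CN.
\]
Put $f(t)=\mathbf 1_X(\omega t)-|X|$. Taking $N=\lfloor(\gamma T)^{1/\tau}\rfloor$ in \eqref{eq:Psi}, we get $\|\kappa_T*f\|\le CT^{-1/\tau}$. If $N=0$ this bound is trivial.

Define $f^0=f$ and $f^j=\kappa_{2^j}*f^{j-1}$. These convolutions commute and do not increase the supremum norm, so $\|f^j\|\le C2^{-j/\tau}$. By \eqref{eq:IT}, $f^{j-1}-f^j$ has a primitive bounded by $C2^{j(1-1/\tau)}$. If $2^l\le t_2-t_1<2^{l+1}$, then
\[
\Big|\int_{t_1}^{t_2}f\,dt\Big|\le C\sum_{j=1}^l2^{j(1-1/\tau)}+2^{l+1}\|f^l\|\le C(t_2-t_1)^{1-1/\tau}.
\]

\emph{The case $\tau=1$.} After a linear change of time, $\omega=(1,\beta)$ with $\beta$ irrational. For each $v$, the function $r\mapsto P(r,v+\beta r)$ is a combination of $D=(2n+1)^2$ exponentials with the distinct real frequencies $k_1+\beta k_2$. Its largest coefficient has modulus $1$. By linear independence, its supremum on $[-\pi,\pi]$ is at least $c$. Tur\'an's lemma \cite{Na} states that the supremum of such a sum on $[-\pi,\pi]$ is at most $(C/|I|)^{D-1}$ times its supremum on a subinterval $I$ of length $|I|$. Hence
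\begin{equation}\label{eq:turan}
\sup_{r\in I}|P(r,v+\beta r)|\ge c|I|^D.
\end{equation}
In particular each segment $\{(r,v+\beta r):|r|\le\pi\}$ meets $Z$ in finitely many points. By dominated convergence,
\[
\Phi(v)=\int_{-\pi}^\pi\mathbf 1_X(r,v+\beta r)\,dr
\]
is continuous. Its mean is $2\pi|X|$, and its Fourier coefficients are
\begin{equation}\label{eq:Phihat}
\hat\Phi(j)=\frac1{2\pi}\int_{-\pi}^\pi e^{ij\beta r}\int_{-\pi}^\pi\mathbf 1_X(r,v)e^{-ijv}\,dv\,dr.
\end{equation}

In the coordinates $\tan(r/2)$, $\tan(v/2)$, the set $Z\cap(-\pi,\pi)^2$ is algebraic of bounded degree. The derivatives $\chi'$ and $\chi''$ of its branches $v=\chi(r)$ are semialgebraic in $\tan(r/2)$ and in the coefficients of $P$. Smooth cell decomposition with parameters \cite[Chapters 3 and 7]{vdD} thus gives the following description. After removing at most $C$ points from $(-\pi,\pi)$, the part of this set over each remaining interval $I$ consists of at most $C$ disjoint $C^2$ graphs $v=\chi(r)$, each with $\chi'$ monotone.

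Add the constant graphs $\chi=\pm\pi$. Between consecutive graphs $\mathbf 1_X$ is constant. Evaluating the inner integral in \eqref{eq:Phihat} for $j\neq0$, we bound $|\hat\Phi(j)|$ by a sum of at most $C$ terms
\[
\frac1{|j|}\Big|\int_Ie^{ij(\beta r-\chi(r))}\,dr\Big|.
\]
For $\chi=\pm\pi$ the integral is at most $C/|j|$. For a graph in $Z$ and $\eta>0$, the set $I_\eta=\{r\in I:|\chi'(r)-\beta|\le\eta\}$ is an interval. Over it the graph stays within $2\pi\eta$ of a line of slope $\beta$, so $|P|\le C\eta$ on that part of the line. By \eqref{eq:turan}, $|I_\eta|\le C\eta^{1/D}$. On each of the at most two remaining intervals the phase $\beta r-\chi(r)$ has a monotone derivative of modulus at least $\eta$. There the integral is at most $C/(|j|\eta)$, by van der Corput's first derivative test. Taking $\eta=|j|^{-1/2}$ gives
\[
|\hat\Phi(j)|\le C|j|^{-1-\delta},\qquad\delta=\frac1{2D}.
\]

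The Fourier series of $\Phi$ thus converges to $\Phi$ absolutely. Summing geometric series, we obtain for all integers $l_1\le l_2$
\begin{equation}\label{eq:series}
\Big|\sum_{l=l_1}^{l_2}\big(\Phi(2\pi l\beta)-2\pi|X|\big)\Big|\le C\sum_{j\ge1}\frac{1}{j^{1+\delta}\dist(j\beta,\Z)}.
\end{equation}
Since $\tau(\omega)=1$, we have $\dist(j\beta,\Z)\ge cj^{-1-\delta/2}$. The points $j\beta$ modulo $1$ with $N\le j<2N$ are therefore at distance at least $cN^{-1-\delta/2}$ from each other and from $0$. Their contribution to the right side of \eqref{eq:series} is at most $CN^{-\delta/2}\log(2N)$, so the series converges. Finally, $\Phi(2\pi l\beta)$ is the integral of $\mathbf 1_X(\omega t)$ over $|t-2\pi l|\le\pi$, and the two incomplete intervals at the ends of $[t_1,t_2]$ contribute at most $4\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
(i) and (ii). Put $\Gamma(\theta,\xi)=\max_{u\in U}\sum_l\xi_lP_l(\theta,u)$, so that $H(\theta,x,p)=\Gamma(\theta,\xi)$ for $\xi_l=p\cdot f_l(x)$. Consider the sets
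\[
X_\lambda=\{\theta:\Gamma(\theta,\xi)-\Gamma(\theta,\xi')>\lambda\}.
\]
By the Tarski--Seidenberg theorem \cite[Chapter 2]{vdD}, membership in $X_\lambda$ is determined by the signs of a fixed finite list of polynomials in $\cos\theta_j$, $\sin\theta_j$, $\xi$, $\xi'$ and $\lambda$. For given $\xi,\xi',\lambda$, the boundary of $X_\lambda$ lies in the zero set of the product of those members of the list that do not vanish identically on $\T^m$. Hence all the sets $X_\lambda$ belong to one family $\mathcal X_n$.

The difference $\Gamma(\cdot,\xi)-\Gamma(\cdot,\xi')$ is bounded in modulus by $r=C|\xi-\xi'|$, so it equals $-r+\int_{-r}^r\mathbf 1_{X_\lambda}\,d\lambda$. Integrating Lemma \ref{lem:disc} in $\lambda$ gives
\begin{equation}\label{eq:lipprim}
\Big|\int_{t_1}^{t_2}\big(\tilde h(t,x,p)-\tilde h(t,x',p')\big)\,dt\Big|\le C(t_2-t_1)^{1-1/\tau}\big(|p-p'|+|p||x-x'|\big).
\end{equation}
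In case (i), where $\tau=1$, this says that $\int_0^t\tilde h(r,x,p)\,dr$ is a $(C,C,0)$-corrector, and Lemma \ref{lem:key} applies. In case (ii) take $T=N^\tau/\gamma\ge\Psi(N)$. By \eqref{eq:lipprim} and Lemma \ref{lem:quad}, $\I_T\tilde h$ is a $(CN^{\tau-1},CN^{\tau-1},CN^{-2})$-corrector. Thus $E(\e)\le C(\e N^{\tau-1}+N^{-2})$, and we choose $N=\lceil\e^{-1/(1+\tau)}\rceil$.

(iii) Choose an even integer $\ell\ge2$ so large that
\[
\tau':=\frac1s\Big(2+\frac{m-1}\ell\Big)-1<\tau(\omega).
\]
Substituting $\sin v$ in a Taylor polynomial of $\arcsin$ gives a trigonometric polynomial $q$ with $|q(v)-v|\le C|v|^\ell$ on $[-\pi,\pi]$. Put
\[
Q(\theta)=\big(q(\theta_1),\dots,q(\theta_m)\big),\qquad R(\theta)=\sum_{j=1}^m(1-\cos\theta_j)^{\ell/2}.
\]
Let $U$ consist of the three coordinate vectors of $\R^3$, and let
\[
g(\theta,u)=\big((u_1-u_2)Q(\theta),\ (u_1+u_2)R(\theta),\ u_3\big)\in\R^{m+2}.
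\]
For each $\phi\in\T^m$ the shifted system $g(\phi+\theta,u)$ is separated and polynomial. Denote its error by $E_\phi(\e)$. We assume that $E_\phi(\e)=O(\e^s)$ for every $\phi$ and derive a contradiction.

For fixed $\e$ the error is continuous in $\phi$. By Baire's theorem, $\sup_{\e\le1}\e^{-s}E_\phi(\e)$ is bounded on a nonempty open set of phases. Every orbit $\phi+\omega t$ enters that set at a time $t_0\in[0,C]$. Since the system does not depend on the state, matching trajectories from time $t_0$ onwards gives $E_\phi(\e)\le E_{\phi+\omega t_0}(\e)+2M\e t_0$. As $s\le1$, it follows that
\begin{equation}\label{eq:unif}
E_\phi(\e)\le C\e^s\qquad\text{for all }\phi\in\T^m,\ \e\le1.
\end{equation}

Fix $k\ne0$. The constants below do not depend on $k$. Put $\xi=k/|k|$ and $V=|\xi\cdot Q|+R$. For $z\in\R$,
\[
H\big(\theta,(\xi,1,z)\big)=\max\{V(\theta),z\}=V(\theta)+(z-V(\theta))_+.
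\]
On $[-\pi,\pi]^m$ the function $R$ is comparable to $|\theta|^\ell$. Hence, for some $C_1\ge1$,
\begin{equation}\label{eq:V}
C_1^{-1}|\xi\cdot\theta|\le V(\theta)\le|\xi\cdot\theta|+C_1|\theta|^\ell.
\end{equation}
Let $a=1/(C_1|k|)$ and $w(z)=\int(z-V)_+\,d\theta$. The set $\{V<a/2\}$ contains $\{|\xi\cdot\theta|<a/4,\ |\theta|<ca^{1/\ell}\}$, so
\[
w(a)\ge\frac a2\,|\{V<a/2\}|\ge c|k|^{-2-(m-1)/\ell}.
\]

Fix a smooth $2\pi$-periodic function $\zeta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ on $[\pi/2,3\pi/2]$. Put $z(\theta)=a\zeta(k\cdot\theta)$ and $p(\theta)=(\xi,1,z(\theta))$. By \eqref{eq:V}, $z(\theta)=a$ wherever $V(\theta)<a$, and so $\int(z(\theta)-V(\theta))_+\,d\theta=w(a)$. On the other hand, $z$ vanishes on at least half of the torus and $w(0)=0$. Therefore
\[
\int\big[H(\theta,p(\theta))-\bar h(p(\theta))\big]\,d\theta=w(a)-\int w(z(\theta))\,d\theta\ge\frac{w(a)}2.
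\]
Apply Lemma \ref{lem:lower} to the system with phase $\phi$ and the function $t\mapsto p(\phi+\omega t)$, whose variation is at most $Ca|k\cdot\omega|/\e$. Integrating over $\phi$ and using \eqref{eq:unif}, we obtain
\[
|k|^{-2-(m-1)/\ell}\le C\e^s\Big(1+\frac{|k\cdot\omega|}{\e|k|}\Big)\qquad\text{for all }\e\le1.
\]
If $|k\cdot\omega|\le1$, the choice $\e=|k\cdot\omega|/|k|$ gives $|k\cdot\omega|\ge c|k|^{-\tau'}$. If $|k\cdot\omega|>1$, this inequality is trivial. It thus holds for all $k\ne0$, contradicting $\tau'<\tau(\omega)$.
\end{proof}

We end with a scalar system in which the arithmetic of the frequencies is already visible.

\begin{example}
Consider
\[
\dot x=\e x+\e u(\cos\omega_1t+\cos\omega_2t),\qquad x(0)=0,\qquad u\in[-1,1].
\]
All solutions, original and averaged, stay in $[-4,4]$, so we may truncate the term $x$ outside this interval. By Theorem \ref{thm:poly}(i), $E(\e)=O(\e)$ when $\tau(\omega)=1$.

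This order fails when $\tau(\omega)>4$. To see this, put $f(\theta)=|\cos\theta_1+\cos\theta_2|$, with mean $\bar f$. The difference $\Delta$ between the largest original solution and the largest averaged solution satisfies $\|\Delta\|\le E(\e)$ and $\dot\Delta=\e\Delta+\e(f(\omega t)-\bar f)$. If $E(\e)=O(\e)$, then $f(\omega t)-\bar f$ has a bounded primitive on $[0,\infty)$. An integration by parts in the time average defining $\hat f(k)$ then gives $|\hat f(k)|\le C|k\cdot\omega|$ for $k\ne0$. From $f=2|\cos\frac{\theta_1+\theta_2}2||\cos\frac{\theta_1-\theta_2}2|$ we compute
\[
|\hat f(j+l,j-l)|=\frac{8}{\pi^2|4j^2-1||4l^2-1|},\qquad j,l\in\Z.
\]
Thus $|\hat f(2k)|\ge c|k|^{-4}$, and $\tau(\omega)\le4$.

The choice $\omega=(2\pi,2)$ is \cite[Example 5.5]{Br14}. According to the recent preprint \cite{OAI}, the irrationality exponent of $\pi$ is $2$. Granting that result, which is used nowhere else in this paper, the order $O(\e)$ stated in that example follows from Theorem \ref{thm:poly}(i).
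\end{example}

\end{document}
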